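# Stochastic Complexity of Variational Bayesian Hidden Markov Models for All Dirichlet Hyperparameters and Long Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*— The variational stochastic complexity decides how variational Bayesian learning treats the redundant states of a hidden Markov model. Hosino, Watanabe and Watanabe gave a leading coefficient, depending on the transition prior alone, for many sequences of fixed length. We determine the coefficient for all symmetric Dirichlet priors and almost every true model with at least two states. The result is uniform in the number and length of the sequences, so it includes a single long sequence. For fixed length the remainder is bounded. When the emission hyperparameter is below 1/2, the earlier formula and its phase boundary have to be corrected, and the coefficient can depend on how many different symbols begin the observed sequences. We also prove that minimizing the variational stochastic complexity selects the true number of states.**

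## I. Introduction

Hidden Markov models (HMMs) are a standard tool for sequential data, and variational Bayesian learning is a standard way to fit them [1], [2]. Since the number of hidden states is seldom known, the fitted model usually has too many. It is then non-identifiable, and the Laplace approximation does not apply.

For mixtures, K. Watanabe and S. Watanabe [3] bounded the variational stochastic complexity. Wang and Yang [4] obtained matching bounds for every Dirichlet hyperparameter, and Pham, Le and Ho [5] derived limit laws on both sides of the phase transition. These results concern independent hidden variables. Zhang and Yang [6] list HMMs as an open direction for variational model selection.

The closest work is that of Hosino, Watanabe and Watanabe [7]; see also [8]. Suppose that $n$ sequences of fixed length over $M$ symbols come from a positive HMM with $K_0$ states, and that $K\ge K_0$ states are fitted. Their main theorem states that the coefficient of $\log n$ is

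$$\min\Big\{\frac{K_0(K_0+M-2)}2+K_0(K-K_0)\phi_0,\ \frac{K(K+M-2)}2\Big\},$$

where $\phi_0$ is the transition hyperparameter.

The argument has two limitations. It gives all emission counts of a used state the same order, which need not hold at the optimum. It also requires a bounded likelihood ratio, whereas on a long sequence the likelihood ratio of a redundant HMM can diverge [9]. Coding bounds on this ratio [10] are of logarithmic order, which is too large to identify the coefficient.

In this paper we remove both limitations. We derive the coefficient for all transition and emission hyperparameters as the total number of symbols tends to infinity in any manner. We then deduce which states are used and prove consistency of model selection.

## II. HMMs and Non-Identifiability

### A. Discrete HMMs

An HMM with $K$ states and $M\ge2$ symbols has parameter $\theta=(A,B)$. Here $a_{ij}$ is the probability of moving from state $i$ to state $j$, and $b_{im}$ is the probability that state $i$ emits $m$. As in [7], the first state is $y_1=1$. A sequence $X=(x_1,\dots,x_T)$ and its hidden path $Y$ have probability

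$$p(X,Y|\theta)=b_{1x_1}\prod_{t=2}^Ta_{y_{t-1}y_t}b_{y_tx_t}.\tag{1}$$

The number of free parameters is $d(K)=K(K+M-2)$.

Let $B_m=\mathrm{diag}(b_{1m},\dots,b_{Km})$. For a word $u=m_1\cdots m_t$ put $\Pi_\theta(u)=B_{m_1}A\cdots B_{m_t}A$. If the first state has law $\nu$, the word has probability $p_{\theta,\nu}(u)=\nu\Pi_\theta(u)\mathbf 1$.

The true parameter is $\theta^*=(A^*,B^*)$. It has $K_0$ states, and $p_0(X)=p(X|\theta^*)$.

### B. Non-identifiability of HMMs

Let $\theta^*$ be positive. A true state can be duplicated, and it can also be split according to the symbol it emits.

Give each state $j$ of the learner a true state $\pi(j)$, a nonempty set $C_j$ of symbols and a weight $w_j>0$. Require that $\pi(1)=1$ and that, for every true state $i$ and symbol $m$, the weights of the states with $\pi(j)=i$ and $m\in C_j$ sum to one. With $s_j=\sum_{m\in C_j}b^*_{\pi(j)m}$, define

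$$a_{ij}=a^*_{\pi(i)\pi(j)}w_js_j,\qquad b_{jm}=b^*_{\pi(j)m}1\{m\in C_j\}/s_j.\tag{2}$$

Then $\sum_{j:\pi(j)=k}a_{ij}b_{jm}=a^*_{\pi(i)k}b^*_{km}$, and hence

$$p(X|\theta)=p_0(X)/s_1\ge p_0(X)\qquad\text{if }x_1\in C_1.\tag{3}$$

The next lemma limits the sparsity of any representation of the truth. Call $\theta$ a *realization* of $\theta^*$ if $p_{\theta,\nu}=p_{\theta^*,\nu^*}$ on all words for some initial laws $\nu,\nu^*$. If $\theta$ has at most $K$ states, it suffices to check words of length $K+K_0$. Indeed, the spans of the vectors $(\nu\Pi_\theta(u),\nu^*\Pi_{\theta^*}(u))$ with $|u|\le t$ grow strictly with $t$ until they stabilize. This linear-algebraic approach to identifiability is classical [11].

**Lemma 1.** There is a proper algebraic subset $\mathcal N$ of the true parameter space, depending only on $K,K_0,M$, for which the following holds. Suppose that $\theta^*$ is positive, $A^*$ is invertible, and the rows of $B^*$ are distinct. Let $\theta$ be a realization with $L\le K$ states.

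1. Each symbol is emitted with positive probability by at least $K_0$ states of $\theta$.
2. If $\theta^*\notin\mathcal N$, then $\theta$ has at least $d(K_0)+2L$ nonzero entries.

(Proof of Lemma 1).

The algebra generated by the matrices $B_m^*A^*$ contains their sum $A^*$, its inverse, and therefore every $B_m^*$. These separate the states, so the algebra contains all diagonal matrices. Since $A^*$ is positive, it is the full matrix algebra.

Consequently the vectors $\nu^*\Pi_{\theta^*}(u)$ span $\mathbb R^{K_0}$, and so do the vectors $\Pi_{\theta^*}(v)\mathbf 1$. The assignment $\nu\Pi_\theta(u)\mapsto\nu^*\Pi_{\theta^*}(u)$ thus extends to a well-defined linear surjection which intertwines the two families of matrices. So $\Pi_{\theta^*}$ is an irreducible subquotient of $\Pi_\theta$. In particular $\operatorname{rank}B_m\ge\operatorname{rank}B_mA\ge K_0$, which is assertion 1.

Suppose that two parameters satisfying the hypotheses on $\theta^*$ have similar families of matrices. The similarity normalizes the diagonal algebra, so it is a monomial matrix. It also preserves the line through the Perron vector $\mathbf 1$, so it is a multiple of a permutation matrix. By the Jordan–Hölder theorem, each $\theta$ therefore realizes only finitely many such $\theta^*$.

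Fix $L$ and the positions of $e$ nonzero entries. Then $\theta$ ranges over a set of dimension $e-2L$. The pairs $(\theta,\theta^*)$ in which $\theta$ realizes $\theta^*$ form a semialgebraic set with finite fibers over $\theta$. Its projection to $\theta^*$ has dimension at most $e-2L$. Take $\mathcal N$ to be the Zariski closure of the union of the projections with $e-2L<d(K_0)$.

(End of proof of Lemma 1).

## III. Bayesian Learning and Variational Approximation

### A. Bayesian Learning

We observe independent sequences $X^n=(X_1,\dots,X_n)$ of length $T$ and put $N=nT$. Under the prior $\varphi$ the rows of $A$ and $B$ are independent and symmetric Dirichlet, with hyperparameters $\phi_0$ and $\xi_0$ respectively. The Bayesian stochastic complexity is

$$F(X^n)=-\log\int p(X^n|\theta)\varphi(\theta)d\theta .$$

For redundant HMMs, upper bounds on it were obtained in [12], and the posterior on a long sequence was studied in [13].

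Below, $P$ and $E$ refer to the true distribution. Positive constants $C,c$ may change from line to line. They and the $O(1)$ terms depend only on $\theta^*,K,\phi_0,\xi_0$, except that they may depend on $T$ when $T$ is said to be fixed. In proofs we may assume that $N$ is large.

### B. Variational Bayesian Learning

The variational stochastic complexity is the global minimum

$$\overline F(X^n)=\min_{q,r}\Big\langle\log\frac{q(Y^n)r(\theta)}{p(X^n,Y^n|\theta)\varphi(\theta)}\Big\rangle_{q(Y^n)r(\theta)}.$$

We write $\overline F_0=\overline F(X^n)+\log p_0(X^n)$. Its mean $\overline F(n,T)=E\overline F_0$ is the averaged variational stochastic complexity of [7].

For a trial distribution $q$, let $n_{ij}$ and $n'_{im}$ be the expected transition and emission counts, summed over all sequences. Define

$$\Delta(q,\theta)=\Big\langle\log\frac{p_0(X^n)q(Y^n)}{p(X^n,Y^n|\theta)}\Big\rangle_q\ \ge\ \log\frac{p_0(X^n)}{p(X^n|\theta)}.\tag{4}$$

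Equality holds for $q=p(Y^n|X^n,\theta)$.

Consider one row, of length $k$, with hyperparameter $\alpha$ and counts $h_1,\dots,h_k$. The optimal $r$ has means $\bar\theta_j=(h_j+\alpha)/(\sum_lh_l+k\alpha)$. The row contributes $-\log\int\prod_j\theta_j^{h_j}\varphi\,d\theta$. By Stirling's formula this equals, uniformly in the counts,

$$-\sum_jh_j\log\bar\theta_j+(k\alpha-\tfrac12)\log(1+\max_jh_j)-(\alpha-\tfrac12)\sum_j\log(1+h_j)+O(1).$$

An expansion of this kind underlies [3] and [7]. We rewrite it as an integral over levels. A *pattern* $S$ is a set of positions in $A$ and $B$. Its cost is

$$\Omega(S)=\sum_{\text{rows meeting }S}\Big\{\frac{e-1}2+\alpha(k-e)\Big\}\ge0,\tag{5}$$

where $e$ is the number of positions of the row that lie in $S$. Let $S(s)$ consist of the positions whose count $h$ satisfies $\log(1+h)>s$. After optimizing $r$ and adding $\log p_0(X^n)$, the objective at $q$ equals

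$$\Delta(q,\bar\theta)+\int_0^\infty\Omega(S(s))\,ds+O(1).\tag{6}$$

Moreover $\Delta(q,\bar\theta)\le\Delta(q,\theta)+C$ for every $\theta$, because $\sum_jh_j\log\bar\theta_j$ is within $k\alpha$ of the maximum of $\sum_jh_j\log\theta_j$ over the row.

## IV. Main Results

We use the following conditions.

(A1) The true distribution is an HMM of the form (1) with $K_0$ states.

(A2) Every entry of $\theta^*$ is positive.

(A3) The learner has $K\ge K_0$ states, and $T>K+K_0$.

(A4) The hyperparameters satisfy $\phi_0,\xi_0>0$. If $K_0=1$, then $\xi_0\ge1/2$.

(A5) $A^*$ is invertible and the rows of $B^*$ are distinct.

(A6) If $\phi_0<1/2$, then $\theta^*\notin\mathcal N$.

Conditions (A5) and (A6) exclude only a null set of true parameters.

Let $\mathcal I$ be the set of first symbols of the observed sequences, and let $\mu=|\mathcal I|$. Put

$$\kappa=\max\{\tfrac12-\xi_0,0\},\qquad z_\mu=\min\{M(K-K_0),\ K(M-1)-\mu+1\},$$

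$$\lambda_-=\frac{d(K_0)}2+K_0(K-K_0)\phi_0,\qquad\lambda_+(\mu)=\frac{d(K)}2-\kappa z_\mu,$$

$$\overline\lambda(\mu)=\min\{\lambda_-,\lambda_+(\mu)\},\qquad\rho_N=(\log N)^{2/3}\log\log N.\tag{7}$$

**Theorem 1.** Under (A1)–(A6), uniformly in $n\ge1$ and $T>K+K_0$,

$$E\big|\overline F_0-\overline\lambda(\mu)\log N\big|\le C\rho_N.\tag{8}$$

For fixed $T$ the left side is bounded. In particular,

$$\begin{aligned}\overline F(n,T)&=\overline\lambda(M)\log n+O(1)&&(T\text{ fixed}),\\ \overline F(1,T)&=\overline\lambda(1)\log T+O(\rho_T).\end{aligned}\tag{9}$$

The proof uses three lemmas. Let $\Theta_N$ be the set of parameters whose entries are all at least $N^{-2}$. It contains every $\bar\theta$. Fix a net $\Theta_N^\circ\subset\Theta_N$ of at most $N^C$ points, with mesh $1/N$ in the logarithms of the entries. Rounding to the net changes $\log p(X^n,Y^n|\theta)$ by at most $2$.

The first lemma is an auxiliary likelihood ratio bound, proved in the Appendix. Let $p'(X|\theta)=p(X|\theta)/b_{1x_1}$ be the probability of $x_2\cdots x_T$, and define $p'_0$ in the same way.

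**Lemma 2.** Under (A1) and (A2),

$$W_1=\sup_{\theta\in\Theta_N}\log^+\prod_{l=1}^n\frac{p'(X_l|\theta)}{p'_0(X_l)}\quad\text{satisfies}\quad EW_1\le C\rho_N.$$

For fixed $T$ we use an elementary bound instead. For counts $h_x$ with sum $h$, a positive probability vector $p$, and any nonnegative vector $\tilde p$ of mass at most one,

$$\sum_xh_x\log\frac{\tilde p_x}{p_x}\le\sum_xh_x\log\frac{h_x}{hp_x}\le\sum_x\frac{(h_x-hp_x)^2}{hp_x}.\tag{10}$$

For a sample from $p$, the mean of the right side is less than the number of cells. Thus $EW_1\le M^T$.

Put $w=K+K_0$. Call a pattern $S$ *admissible* if there are $\theta,\nu,\nu^*$ such that $p_{\theta,\nu}=p_{\theta^*,\nu^*}$ on words of length $w$, and a run of length $w$ from $(\theta,\nu)$ almost surely uses only positions in $S$. Every state reachable from $\nu$ is reachable by time $K<w$. Restricting $\theta$ to these states shows that an admissible pattern contains the support of a realization.

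From now on $q$ is a global minimizer, unless stated otherwise, and $\Delta=\Delta(q,\bar\theta)$.

**Lemma 3.** There is $\epsilon>0$ such that, with probability at least $1-N^Ce^{-\epsilon N}$, either $\Delta>\epsilon N$ or the positions with count above $\epsilon N$ form an admissible pattern. This also holds for $K<K_0$.

(Proof of Lemma 3).

Fix an inadmissible pattern $S$ and $\theta\in\Theta_N^\circ$. Let $\mathcal E$ be the event that $\Delta\le\epsilon N$, the positions with count above $\epsilon N$ form $S$, and $\bar\theta$ rounds to $\theta$. It suffices to prove $P(\mathcal E)\le e^{-\epsilon N}$. Suppose otherwise.

Draw $X^n$ from $P(\cdot|\mathcal E)$ and then $Y^n$ from $q$. By the definition of $\Delta$, the resulting law $Q$ has Kullback information at most $2\epsilon N+2$ with respect to $p(X^n,Y^n|\theta)$.

Take $n\lfloor T/w\rfloor\ge N/(2w)$ disjoint windows of length $w$. Let $\bar Q$ be the joint law under $Q$ of the states and symbols in a uniformly chosen window, and let $\nu$ be the law of its first state. Write $P_{\theta,\nu}$ for the law of a run of length $w$. Apply the chain rule, conditioning each window on its past and its first state, and then use joint convexity. This gives $\mathrm{KL}(\bar Q\|P_{\theta,\nu})\le C\epsilon$.

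Apply the same argument to the true complete-data law conditioned on $\mathcal E$. It shows that the symbol marginal of $\bar Q$ has Kullback information at most $C\epsilon$ with respect to some $p_{\theta^*,\nu^*}$. Also, under $\bar Q$ a position outside $S$ is used with probability at most $C\epsilon$. By Pinsker's inequality, on words of length $w$,

$$\|p_{\theta,\nu}-p_{\theta^*,\nu^*}\|_1+P_{\theta,\nu}(\text{a position outside }S\text{ is used})\le C\sqrt\epsilon.$$

The left side is continuous and positive on the compact set of all $(\theta,\nu,\nu^*)$. Since there are finitely many patterns, a small $\epsilon$ gives a contradiction.

(End of proof of Lemma 3).

Call $S$ *closed on $L$ states* if, for some set $V$ of $L$ states, it meets exactly the transition rows and the emission rows of the states in $V$, and all its transitions end in $V$. If $S$ meets emission row 1, let $g(S)$ be the number of $m\in\mathcal I$ whose position in that row is outside $S$. Otherwise let $g(S)=0$.

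**Lemma 4.** If $S$ is admissible and closed on $L$ states, then $\Omega(S)+g(S)/2\ge\overline\lambda(\mu)$. The inequality is strict if $\lambda_-<\lambda_+(\mu)$ and $L\ne K_0$, or if $\lambda_+(\mu)<\lambda_-$ and $L\ne K$.

(Proof of Lemma 4).

Let $Z_A$ and $Z_B$ count the transition and emission positions outside $S$ in the rows of $V$. Then

$$\Omega':=\Omega(S)+\frac g2=\frac{L(K+M-2)}2+(\phi_0-\tfrac12)Z_A+(\xi_0-\tfrac12)Z_B+\frac g2.\tag{11}$$

Closedness and Lemma 1 give $L\ge K_0$, $Z_A\ge L(K-L)$ and

$$Z_B\le\min\{M(L-K_0),\ (M-1)L\}.$$

It follows that $Z_B-g\le z_\mu$. For $L<K$ this is immediate. For $L=K$, note that row 1 contributes at most $M-\mu$ to $Z_B-g$ and every other row at most $M-1$.

*The case $\phi_0<1/2$.* The quantity $|S|-2L$ is the sum of $e-1$ over the rows meeting $S$, so it cannot decrease when a pattern grows. By Lemma 1 and (A6), $\delta=|S|-2L-d(K_0)$ is nonnegative. Counting positions gives

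$$\delta+Z_A+Z_B=K_0(K-K_0)+(L-K_0)(K+M-2).$$

Using $\delta/2\ge\phi_0\delta$ in (5), we obtain

$$\Omega'\ge\lambda_-+\phi_0\{(L-K_0)(K+M-2)-Z_B\}+\xi_0Z_B.$$

The last two terms are nonnegative, and they are not both zero if $L>K_0$.

*The case $\phi_0\ge1/2$.* The function $f(L)=d(L)/2+\phi_0L(K-L)$ is concave, and (11) gives $\Omega'\ge f(L)-\kappa(Z_B-g)$. Hence $\Omega'\ge\lambda_-$ for $L=K_0$, and $\Omega'\ge\lambda_+(\mu)$ for $L=K$.

Let $K_0<L<K$. If $\kappa=0$ or $z_\mu=M(K-K_0)$, the lower bound $f(L)-\kappa M(L-K_0)$ is concave with end values $\lambda_-$ and $\lambda_+(\mu)$. The assertions follow.

Otherwise $K_0\ge2$ and $K\ge(K_0-1)M+2$, so $M\le K-2$ and $K\ge2K_0$. Put $j=L+K_0-K<K_0$. We have

$$\begin{aligned}f(L)-f(K_0)&=(L-K_0)\{(K+j+M-2)/2-\phi_0j\},\\ f(K)-f(L)&=(K-L)\{(K+L+M-2)/2-\phi_0L\}.\end{aligned}$$

If $2\phi_0j\le K+j-2$, the first difference is at least $M(L-K_0)/2$. Since $\kappa<1/2$, we get $\Omega'>\lambda_-$.

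If $2\phi_0j>K+j-2$, then $j\ge1$ and $L\ge j+K_0>2j$. Therefore

$$2\phi_0L>L+(K-2)L/j>L+2(K-2)\ge K+L+M-2.$$

Thus $f(L)>f(K)$, and $\Omega'>\lambda_+(\mu)$.

(End of proof of Lemma 4).

(Proof of Theorem 1).

*Upper bound.* Let $\mathcal G$ be the event that every ordered pair of symbols occurs at least $cN$ times at positions $(t,t+1)$ with $t\ge2$. The conditional probability of each symbol given the past is bounded below. Hence $P(\mathcal G^c)\le Ce^{-cN}$ for small $c$.

We use finitely many trial parameters $\theta$. Each uses a set of states among which all transitions are positive, and each satisfies $p(X^n|\theta)\ge p_0(X^n)$. Take $p(Y^n|X^n,\theta)$ as the trial distribution. For used states $i,j$ and $t\ge2$, it gives $(y_t,y_{t+1})=(i,j)$ probability at least $c$ whenever $b_{ix_t}b_{jx_{t+1}}>0$. This is seen by conditioning on the other hidden states.

On $\mathcal G$, every positive entry in a used row therefore has a count between $cN$ and $N$, and all other counts vanish. If $S$ is the pattern of these entries, (4) and (6) give $\overline F_0\le\Omega(S)\log N+C$.

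The true parameter, with the other states unused, has cost $\lambda_-$. Duplicating states by (2) gives cost $d(K)/2$.

When $\kappa>0$, we use (2) with the sets $C_j$ forming a partition of the alphabet for each true state, and with $\mathcal I\subset C_1$. This produces any number of states from $K_0$ to $K_0M-\mu+1$, with $K_0M$ positive emission entries in total. If $K$ is larger, take the finest such partitions and duplicate a one-symbol state belonging to true state 2. In both cases there are $\max\{K_0M,K+\mu-1\}=KM-z_\mu$ positive emission entries. The cost is $\lambda_+(\mu)$, and (3) applies.

Consequently

$$\overline F_0\le\overline\lambda(\mu)\log N+C\ \text{ on }\mathcal G,\qquad\overline F_0\le C\log N\ \text{ always}.\tag{12}$$

By (6), the minimizer satisfies $\Delta\le C\log N$.

*The first symbols.* Let $h_m$ sequences begin with $m$. Apply (10) to the counts $(h_m-1)_+$, with $p=b^*_{1\cdot}$ and $\tilde p=\bar b_{1\cdot}$. Their sum $n-\mu$ is either zero, in which case there is nothing to bound, or at least $n/(M+1)$. Hence

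$$\sum_mh_m\log\frac{\bar b_{1m}}{b^*_{1m}}\le\sum_{m\in\mathcal I}\log\bar b_{1m}+W_0,$$

where $W_0\ge0$ and $EW_0\le C$. Put $W=W_0+W_1$ and $\Delta'=\Delta+W$. By (4) and the formula for $\bar b$,

$$\Delta'\ge\sum_{m\in\mathcal I}\log\frac1{\bar b_{1m}}\ge\int_0^\infty g(S(s))\,ds-C.\tag{13}$$

In particular $\Delta'\ge0$.

*The last states.* We must rule out states that are used mainly at time $T$, since they have few outgoing transitions. For a state $j$ let $I=1\{y_T=j\}$ and $I'=1\{y_t=j\text{ for some }t<T\}$.

The Cayley–Hamilton theorem expresses $A^{T-1}$ through the $K$ preceding powers, with coefficients of total absolute value at most $2^K$. Thus $E_\theta I\le2^KE_\theta I'$ for every $\theta$. Since

$$e^{cI-I'}\le1+(e^c-1)I-(1-e^{-1})I',$$

the function $p_j(X|\theta)=\sum_Yp(X,Y|\theta)e^{cI-I'}$ has total mass at most one for a small $c>0$. Let

$$W'=\max_j\sup_{\theta\in\Theta_N}\log^+\prod_l\frac{p_j(X_l|\theta)}{p_0(X_l)}.$$

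Summing over the net gives $Ee^{W'}\le N^C$, so $EW'\le C\log N$. For fixed $T$, (10) gives $EW'\le M^T$.

Inequality (4), applied to the weighted model, yields

$$c\Big\langle\sum_lI_l\Big\rangle_q\le\Big\langle\sum_lI'_l\Big\rangle_q+\Delta+W'.$$

The occupation count $n_j=\sum_mn'_{jm}$ equals $\sum_kn_{jk}+\langle\sum_lI_l\rangle_q$, and $\langle\sum_lI'_l\rangle_q\le\sum_kn_{jk}$. Therefore

$$\max\Big\{\sum_in_{ij},\ \sum_kn_{jk}\Big\}\le n_j\le C\Big(\sum_kn_{jk}+\Delta'+W'\Big).\tag{14}$$

*Lower bound.* By (14), $S(s)$ is closed except on a set of levels of measure at most $C\log(2+\Delta'+W')$. On the event of Lemma 3 it is admissible for all $0\le s\le\log(\epsilon N)$. Integrate Lemma 4 over the levels having both properties, and use (6) and (13). We obtain

$$\begin{aligned}\overline F_0&\ge\overline\lambda(\mu)\log N-W+\frac{\Delta'}2-C\log(2+\Delta'+W')\\&\ge\overline\lambda(\mu)\log N-W-C\log(2+W').\end{aligned}\tag{15}$$

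Off that event we still have $\overline F_0\ge-W-C$.

The exceptional events have exponentially small probability. Hence (12), (15) and Lemma 2 prove (8). For fixed $T$, both $EW$ and $EW'$ are bounded and $P(\mu<M)\le Me^{-cn}$. This gives the remaining assertions.

(End of proof of Theorem 1).

We turn to the structure that learning selects. For $K>K_0$, the two branches of (7) meet when $\phi_0$ equals

$$\phi_c(\mu)=\frac{K+K_0+M-2}{2K_0}-\frac{\kappa z_\mu}{K_0(K-K_0)}.\tag{16}$$

Let $n_{(1)}\ge\dots\ge n_{(K)}$ be the ordered occupation counts of a global minimizer.

**Theorem 2.** Assume (A1)–(A6).

1. If $K>K_0$, then
$$E\big[\log(1+n_{(K_0+1)});\ \phi_0<\phi_c(\mu)\big]+E\Big[\log\frac{1+N}{1+n_{(K)}};\ \phi_0>\phi_c(\mu)\Big]\le C\rho_N.$$
For fixed $T$ the left side is bounded.
2. Among the learners with $1,\dots,K$ states, the one with $K_0$ states has the smallest $\overline F(X^n)$ with probability tending to one as $N\to\infty$.

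(Proof of Theorem 2).

There are finitely many patterns, so the strict inequalities in Lemma 4 hold with a common gap $\gamma>0$. A closed level $s$ has $L>K_0$ if $s<\log(1+n_{(K_0+1)})-\log M$, and it has $L<K$ if $s\ge\log(1+n_{(K)})$. On either event in assertion 1, we may therefore add $\gamma$ times the corresponding logarithm to the right side of (15), after enlarging $C$. Comparison with (12) proves assertion 1.

The learner with $K_0$ states has coefficient $d(K_0)/2$. For a learner with $k>K_0$ states both branches are larger, because

$$\frac{d(k)-d(K_0)}2\ge\frac{M(k-K_0)}2>\kappa z_\mu.$$

Such a learner loses with probability tending to one, by (8) and Markov's inequality.

For $k<K_0$, Lemma 1 shows that no pattern is admissible. Lemma 3 and (6) then give $\overline F_0\ge\epsilon N-C$ with probability tending to one.

(End of proof of Theorem 2).

## V. Discussion

First, we compare Theorem 1 with [7]. For $\xi_0\ge1/2$ the coefficients agree, and Theorem 1 extends that coefficient to sequences of growing length. For $\xi_0<1/2$, $K>K_0\ge2$ and $\phi_0>\phi_c(M)$, our coefficient is strictly smaller. Since (12) uses neither (A5) nor (A6), the formula of [7] fails in this range for every positive true parameter. The step that fails is equation (12) of [7], which gives $n'_{im}$ the order of $n_i$. A similar role of zero entries below the hyperparameter value $1/2$ is known for latent Dirichlet allocation [14].

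As an example, take $K_0=2$, $K=3$, $M=4$ and $\xi_0=0.1$. The threshold moves from $1.75$ to $0.95$, and the coefficient above it falls from $7.5$ to $5.9$. The uniform transition prior then keeps the redundant state, although the earlier formula predicts its removal.

Second, one long sequence and many short ones can have different coefficients. State 1 has to emit every observed first symbol, which restricts how far it can be split. For $K_0=M=2$ and $K=4$ we have $z_1=4$ but $z_2=3$.

Third, (A6) cannot be dropped. Let $A^*=(1-\eta)I+\eta\mathbf 1\nu$, where $0<\eta<1$ and $\nu$ is a positive probability vector. Let $B^*$ be positive with distinct rows, so that (A5) holds. The same distribution is produced by the following $K=K_0+M+1$ states.

- A state $\langle i\rangle$, for $i\le K_0$, emits like true state $i$. It stays with probability $1-\eta$ and moves to $[m]$ with probability $\eta b^*_{im}$.
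- A state $[m]$, for $m\le M$, emits $m$. Its transition row is the $\nu$-mixture of the rows of the states $\langle i\rangle$.
- The initial state emits like true state 1. Its transition row is the $a^*_{1\cdot}$-mixture of those rows.

Here $[m]$ records that the true state is about to be redrawn from $\nu$. Fix $M$, $\xi_0=1/2$ and $\phi_0=1/K$. Every subpattern of this model has cost at most linear in $K_0$, whereas $\overline\lambda(\mu)\ge K_0^2/2$. By (6), formula (7) fails for large $K_0$.

Our theorems concern global minimizers. They do not cover left-to-right models or the case $K_0=1$ with $\xi_0<1/2$. We have not tried to optimize the remainder $\rho_N$.

## VI. Conclusions

We determined the leading coefficient of the variational stochastic complexity of redundant HMMs for generic true parameters, uniformly in the number and length of the sequences. Below an explicit threshold the redundant states are emptied, and above it all states are used. A sparse emission prior lowers both the threshold and the coefficient above it. In both phases the variational stochastic complexity selects the true number of states.

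## Appendix: Proof of Lemma 2

Put $\Lambda=\lceil\log^2N\rceil$, $R=\lceil\exp((\log N)^{2/3})\rceil$ and $J=\lceil\log N/\log R\rceil$. We divide the parameter net into few pieces on which the likelihood is nearly constant, increasing the word length by a factor $R$ at each step. The alternation of polynomial approximation and subdivision follows an idea of Yomdin [15].

### A. Two tools

The first tool is a form of the coin theorem for bounded-width branching programs [16]–[18]. Its proof adapts the collision and interleaving arguments of Brody and Verbin and of Steinberger.

**Lemma 5.** Let $P_t,Q_t$, for $1\le t\le r\le N$, be $K\times K$ stochastic matrices with entries at least $N^{-17}$. Suppose that the logarithms of corresponding entries differ by at most $\delta\le1$. Then the logarithms of corresponding entries of $P_1\cdots P_r$ and $Q_1\cdots Q_r$ differ by at most $C\Lambda^K\delta$.

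(Proof of Lemma 5).

Let $y_0,\dots,y_r$ be any inhomogeneous Markov chain on $K$ states with $y_0$ fixed. Let $f$ be a function of $y_r$ with $|f|\le1$, and put $f_t=E[f|y_t]$. We first show by induction on $K$ that

$$\sum_tE|f_t-f_{t-1}|\le C_K\Lambda^K(E|f|+r^2e^{-\Lambda}).\tag{17}$$

The case $K=1$ is trivial.

Write $y_t=\tau_t(y_{t-1})$ with independent random maps $\tau_t$. We may assume that each $\tau_t$ gives positive probability to at most one bijection. Indeed, if two bijections differ at a point, exchanging their values there gives two non-injective maps. Moving equal masses from the bijections to these maps preserves the transition matrix.

Let $\chi_t$ indicate that $\tau_t$ is not injective, and let $p_t=E\chi_t$. Cut time into segments with $\Lambda\le\sum p_t\le\Lambda+1$, allowing a smaller sum in the last one.

Let $H$ be a function of the maps in one segment, with $|H|\le2$ and martingale differences $D_t$. If $p_t>1/2$, then $E|D_t|\le4p_tE|H|$. Otherwise let $H^{(t)}$ be $H$ with $\tau_t$ replaced by its bijection. Then $E|H^{(t)}|\le2E|H|$, and

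$$E|D_t|\le2E|H-H^{(t)}|\le2E[\chi_t|H|]+4p_tE|H|.$$

Since $Ee^{\sum\chi_t}\le e^{2\Lambda+2}$, we have $P(\sum\chi_t>5\Lambda)\le e^{-\Lambda}$. Thus

$$\sum_tE|D_t|\le C\Lambda E|H|+4re^{-\Lambda}.\tag{18}$$

To bound the terms of (17) in odd segments, condition on all maps in even segments. By Jensen's inequality this can only increase the expected absolute increments.

With probability at least $1-re^{-\Lambda}$, every even segment that precedes an odd one contains a non-injective map. The states at the starts of the odd segments then form a chain with at most $K-1$ values at each time. The induction hypothesis bounds the sum of the mean absolute increments over whole odd segments, apart from the last, which contributes at most twice the conditional mean of $|f|$. Now apply (18) to each such increment, conditionally on the past, and average. The exceptional event contributes at most $2r^2e^{-\Lambda}$. Even segments are treated in the same way, which proves (17).

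Finally put $P_t^s=(1-s)P_t+sQ_t$, so that $|Q_t-P_t|\le2\delta P_t^s$ entrywise. Use this chain with $y_0=i$ and $f=1\{y_r=j\}$. The rows of $Q_t-P_t$ sum to zero, so

$$\Big|\frac d{ds}Ef\Big|\le2\delta\sum_tE|f_t-f_{t-1}|\le C\Lambda^K\delta\,Ef,$$

where we used $Ef\ge N^{-17}$. Integrate over $s\in[0,1]$.

(End of proof of Lemma 5).

**Lemma 6.** Suppose that finitely many polynomials of degree at most $D$ in $d$ variables each have oscillation at most $h\delta$ on a set $U$, where $D,h\ge1$. Then $U$ splits into at most $(2Dh)^{C_d}$ sets on which each has oscillation at most $\delta$.

(Proof of Lemma 6).

Subtract the values at one point of $U$. The polynomials span a space of dimension $k\le(D+1)^d$. Choose among them a basis $f_1,\dots,f_k$ of maximal volume. By Cramer's rule, each polynomial is a combination of these with coefficients in $[-1,1]$.

Split $U$ according to the integers $\lfloor kf_a/\delta\rfloor$. They are determined by the signs of $O(k^2h)$ polynomials of degree at most $D$. Any $s\ge d$ such polynomials have at most $(8eDs/d)^d$ sign vectors, by Warren's theorem in the form given in [19].

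(End of proof of Lemma 6).

### B. Critical lengths

We work in a setting that will be used twice. Let $p$ be a positive stationary law on words over a finite alphabet. Assume that for some $\varrho<1$ and all words $u,u',v$, possibly empty,

$$|\log p(v|u'u)-\log p(v|u)|\le C\varrho^{|u|}.\tag{19}$$

In particular, conditioning on the past changes probabilities by a bounded factor.

Let $\Pi(m)$ be positive $K\times K$ matrices whose sum is stochastic, and extend $\Pi$ multiplicatively to words. Assume that for nonempty $u$ the entries of $\Pi(u)$ are within a factor $N^8$ of one another. No constant below depends on the size of the alphabet.

The matrices $\Pi_\theta$ with $\theta\in\Theta_N$ have these properties. The stationary version of the true HMM satisfies (19), because positive matrices strictly contract Hilbert's projective metric [20]. By (A2), this law is within a constant factor of $p'_0$.

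Call a pair $(u,v)$ of consecutive words of length $\ell$ *unstable* if

$$\max_i\Big|\frac{(\Pi(u)\Pi(v)\mathbf 1)_i}{(\Pi(u)\mathbf 1)_i\,p(v|u)}-1\Big|>R^{-3}.$$

Call $\ell$ *critical* if unstable pairs have probability greater than $1/R$.

Let $\sigma_1\ge\dots\ge\sigma_K$ denote singular values. For a random word $u$ of length $t$, put $G=\Pi(u)/p(u)$ and

$$\omega_k(t)=E\big[(\sigma_1(G)\cdots\sigma_k(G))^{1/(2k)}\big],\qquad\omega_{K+1}=0.$$

Since $EG$ is stochastic, $E\|G\|\le K$ and $\omega_k\le\sqrt K$. Submultiplicativity of exterior powers and (19) give $\omega_k(t+t')\le C\omega_k(t)\omega_k(t')$.

**Lemma 7.** If $19K$ of the lengths $R,R^2,\dots,R^j$ are critical, then $\omega_1(R^{j+1})\le e^{-R}$.

(Proof of Lemma 7).

Say that $k$ is *extinct from* $\ell$ if $\omega_k(t)\le e^{-R}$ for all $t\ge\ell$. Suppose that $\ell\ge R$ is critical and $k+1$ is extinct from $\ell$. We show that $k$ is extinct from $R^{19}\ell$. Applying this at every nineteenth critical length, starting with $k=K$, proves the lemma.

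Take $r=R^{18}$ consecutive blocks $u_t$ of length $\ell$. Put

$$G_t=\frac{\Pi(u_t)}{p(u_t|u_1\cdots u_{t-1})},\qquad G_{s:t}=G_s\cdots G_t,\qquad Z_t=G_{1:t}\mathbf 1.$$

Then $E\|G_{s:t}\|\le K$, and each coordinate of $Z_t$ is a nonnegative martingale of mean one. With probability $1-o(1)$, uniformly in $\Pi$ and $\ell$, the following hold.

- We have $\sum_t|Z_{t+1}-Z_t|^2\le R$. This follows from Burkholder's inequality [21]: the square function of a martingale bounded by one in $L^1$ exceeds $x$ with probability at most $C/x$.
- At least $cr/R$ pairs $(u_t,u_{t+1})$ are unstable. Indeed, each of $\lfloor r/2\rfloor$ disjoint pairs is unstable with conditional probability at least $c/R$.
- At most $r/R^2$ indices have $\|G_{t+1:r}\|>R^3$, and all $\|G_{s:t}\|$ are at most $N$. This follows from Markov's inequality and $r=N^{o(1)}$.
- If $k<K$, then $\sigma_{k+1}(G_t)\le e^{-R}$ for all $t$, because $E\sigma_{k+1}(G_t)^{1/2}\le Ce^{-R}$.

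On this event there is an unstable pair $(u_t,u_{t+1})$ with $\|G_{t+1:r}\|\le R^3$ and $|Z_{t+1}-Z_t|\le CR^{-8}$. We claim that $\sigma_k(G_{1:r})\le CR^{-2}$.

If $\|G_t\|\le e^{-R/2}$, then $\|G_{1:r}\|\le N^2e^{-R/2}$, and the claim holds. Otherwise every row sum of $G_t$ is at least $N^{-C}e^{-R/2}$.

Let $v=G_{t+1}\mathbf 1-\mathbf 1$, so that $|v|\le CN$ and $G_{1:t}v=Z_{t+1}-Z_t$. By instability and (19), some row $\nu$ of $G_t$, normalized to sum one, satisfies $|\nu v|\ge R^{-3}/2$.

Let $V$ be the span of the last $K-k$ right singular vectors of $G_t$. Write $v=v'+v''$ with $v'\perp V$ and $v''\in V$. Then $|\nu v''|\le N^Ce^{-R/2}$, so $|v'|\ge R^{-3}/3$. On $V$ the matrix $G_{1:t}$ has norm at most $Ne^{-R}$, and hence $|G_{1:t}v'|\le CR^{-8}$.

It follows that $G_{1:t}$ has norm at most $CR^{-5}$ on $V\oplus\mathbb Rv'$, which has dimension $K-k+1$. Thus $\sigma_k(G_{1:t})\le CR^{-5}$. Multiplication by $G_{t+1:r}$ gives the claim.

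The random variable defining $\omega_k(r\ell)$ therefore tends to zero in probability. Its second moment is at most $K$, so $\omega_k(r\ell)=o(1)$ uniformly. Submultiplicativity now gives $\omega_k(t)\le e^{-R}$ for $t\ge Rr\ell$.

(End of proof of Lemma 7).

### C. Subdivision of the parameter set

Call $U\subset\Theta_N^\circ$ *$(\ell,D,\eta)$-tame* if, for each $1\le t\le\ell$, there is a set of *good* words of length $t$, of probability at least $1-\eta$, with the following property. For every good $u$ and all $i,j$, the function $\theta\mapsto\log\Pi_\theta(u)_{ij}$

- has oscillation at most $R^{-2}$ on $U$, and
- is within $\eta$ on $U$ of a polynomial of degree at most $D$ in the logarithms of the entries of $\theta$.

**Lemma 8.** Let $U$ be $(\ell,D,\eta)$-tame, with $e^{-\Lambda}\le\eta\le e^{-\Lambda/2}$. Then $U$ splits into at most $(D\Lambda R)^C$ sets that are $(R\ell,\Lambda^2D,2R\eta)$-tame. If $\ell$ is critical for no $\theta\in U$, then $(D\Lambda)^C$ sets suffice.

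(Proof of Lemma 8).

Cut a word of length at most $R\ell$ into at most $R$ blocks $u_t$, all but the last of length $\ell$. Declare the word good if its blocks are good. This fails with probability at most $R\eta$.

For a good word, each log entry of the product has oscillation at most $1/R$. It is within $R\eta$ of $\log\sum_ye^{H_y}$, where $y$ runs over the states at the cuts. Each $H_y$ is a polynomial of degree at most $D$ with oscillation at most $2/R$.

Fix $\theta_0\in U$. Up to an additive constant, this function equals

$$\log\Big(1+\sum_yw_y\big(e^{H_y-H_y(\theta_0)}-1\big)\Big)$$

for a probability vector $(w_y)$. Truncating the exponential and logarithmic series at degree $\Lambda$ gives a polynomial of degree at most $\Lambda^2D$, with additional error at most $e^{-\Lambda}$. Lemma 6 reduces the oscillations of these polynomials to $R^{-2}/2$. This proves the first assertion.

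Now suppose that $\ell$ is critical for no $\theta\in U$. For fixed $\theta$, the number $\chi$ of unstable pairs $(u_t,u_{t+1})$ with $t$ of a given parity satisfies $Ee^\chi\le(1+C/R)^R\le C$. Since $|U|\le N^C$, we may also require that a good word has at most $6\Lambda$ unstable pairs for every $\theta\in U$. This adds at most $e^{-\Lambda}$ to the failure probability.

Fix a good word and $\theta,\theta'\in U$. Call $t$ regular if $u_t$ and $u_{t+1}$ are full blocks forming a stable pair for both parameters. There are $O(\Lambda)$ other indices. For either parameter put $\beta_t=\Pi(u_t)\mathbf 1$ and

$$P_t(i,j)=\frac{\Pi(u_t)_{ij}\beta_{t+1}(j)}{(\Pi(u_t)\beta_{t+1})_i}.$$

These stochastic matrices have entries at least $N^{-17}$, and their log entries for $\theta$ and $\theta'$ differ by at most $4R^{-2}$. On a run $a,\dots,b$ of regular indices, stability gives

$$\begin{aligned}\log\Pi(u_a\cdots u_b)_{ij}={}&\log(P_a\cdots P_b)_{ij}+\log\beta_a(i)-\log\beta_{b+1}(j)\\&+\sum_{t=a}^b\log p(u_{t+1}|u_t)+O(R^{-2}).\end{aligned}$$

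The sum does not depend on the parameter. By Lemma 5, the left sides for $\theta$ and $\theta'$ differ by at most $C\Lambda^KR^{-2}$.

The whole product consists of $O(\Lambda)$ runs and single blocks. Its log entries therefore have oscillation at most $C\Lambda^{K+1}R^{-2}$. Lemma 6 now gives the second assertion.

(End of proof of Lemma 8).

(Proof of Lemma 2).

Write $\mathcal L(\theta)=\prod_lp'(X_l|\theta)/p'_0(X_l)$. Split $\Theta_N^\circ$ into $(R\Lambda)^C$ boxes of side $R^{-2}/2$ in logarithmic coordinates. They are $(1,1,e^{-\Lambda})$-tame for the stationary true law.

For $\ell=1,R,R^2,\dots$, divide each piece according to whether $\ell$ is critical, and then apply Lemma 8. Stop a piece when it is tame at a length at least $T-1$, or when it has passed $19K$ critical lengths other than 1.

Suppose that $U$ stops early, at a length $\ell<T-1$. Fix $\theta_0\in U$. Lemma 7 gives $\omega_1(\ell)\le e^{-R}$ for $\theta_0$. Cut words of length $T-1$ into $k\ge1$ full blocks and a remainder. On good blocks, $\Pi_\theta\le2\Pi_{\theta_0}$ entrywise for all $\theta\in U$. Summing over the words whose blocks are all good, and using (19), we get

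$$\sum_u\Big(p'_0(u)\sup_{\theta\in U}p'(u|\theta)\Big)^{1/2}\le C\,(C\omega_1(\ell))^k\le1.$$

Let $\mathcal G_U$ be the event that all blocks of all $n$ sequences are good. By independence,

$$E\Big[\sup_{\theta\in U}\mathcal L(\theta)^{1/2};\ \mathcal G_U\Big]\le2.\tag{20}$$

Suppose instead that $U$ reaches length $T-1$. Regard words of that length as the letters of a new alphabet. Take the i.i.d. law with marginal $p'_0$ and the $1\times1$ matrices

$$p'(u|\theta)=\sum_{i,j}a_{1i}\Pi_\theta(u)_{ij}.$$

This is again the setting of subsection B. The Taylor argument and subdivision in Lemma 8, applied once to this sum, make the pieces tame at length one in the new setting.

Repeat the procedure with target length $n$. A piece that stops early satisfies (20), by the argument above applied to the single word formed by the $n$ letters. On a piece that reaches length $n$, we have $\mathcal L(\theta)\le2\mathcal L(\theta_0)$ whenever that word is good. Since $E\mathcal L(\theta_0)=1$, it also satisfies (20).

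Each final piece results from at most $2J+1$ steps. Throughout, $D\le\Lambda^{4J+2}$ and $\eta\le N^3e^{-\Lambda}$, so Lemma 8 applies and $P(\mathcal G_U^c)\le N^5e^{-\Lambda}$. Along each branch only a bounded number of steps incur the factor $R^C$. The number $\mathcal P$ of final pieces therefore satisfies

$$\log\mathcal P\le C(J^2\log\Lambda+\log R)\le C\rho_N.$$

Sum (20) over the pieces and apply Jensen's inequality on $\bigcap_U\mathcal G_U$. On the complement, use $W_1\le CN$, which follows from (A2). We conclude that

$$EW_1\le2\log(1+2\mathcal P)+CN^6\mathcal Pe^{-\Lambda}\le C\rho_N.$$

(End of proof of Lemma 2).
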